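# How many dirty derivatives does output feedback stabilization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant of order $n$ without zeros can be stabilized by feedback from a chain of $n$ dirty derivatives, provided that their bandwidth $\sigma$ is large. We prescribe the bandwidth and ask how long the chain must be. We consider known continuous-time single-input single-output plants with no zeros and with poles of modulus at most one, and we allow arbitrary gains. For every $n\ge2$ and $\sigma>0$ we determine the worst-case length up to absolute constants. For fixed $\sigma$ and $n\to\infty$ it is asymptotic to $n^2/(2\sigma\log n)$. For $\sqrt n\le\sigma\le n^2$ it is of order $(n^5/\sigma)^{1/3}$, so a chain of length $O(n)$ needs a bandwidth of order $n^2$. If the stages may have different bandwidths, the largest bandwidth needed by such a chain drops to order $n$, and two distinct values suffice.

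## 1. Introduction

A dirty derivative is a differentiator followed by a first-order low-pass filter. Its only parameter is the bandwidth $\sigma$ of the filter. Stability arguments for high-order plants take $\sigma$ large, whereas an implementation can only offer a limited value. This paper studies what can be done when $\sigma$ is given.

Loría [Lor16] showed that dirty derivatives can replace observers in the control of Lagrangian systems. Marchi, Fraile and Tabuada [MFT22] treated linear plants of arbitrary order $n$ in controller form. They proved that a stabilizing state feedback remains stabilizing when the state is replaced by a chain of $n$ dirty derivatives of sufficiently high bandwidth. Kuang [Kua23] gave a frequency-domain proof. Both papers use one dirty derivative for each unmeasured derivative in the state. However, the chain contains no model of the plant, so nothing forces it to stop there. Can many slow dirty derivatives do the work of a few fast ones, and how many are needed?

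Since the chain is a stable filter, this is a question about strong stabilization. Some finite length works, by the criterion of Youla, Bongiorno and Lu [YBL74] and the density of rational functions with one fixed stable pole. That argument gives no count. The order bounds we know of leave the controller poles free. Smith and Sondergeld [SS86] showed that, for plants with zeros, the order of a stable controller cannot be bounded in terms of the plant order. For a class that contains our plants, Gündeş and Özbay [GÖ22] construct stable controllers of order at most $n-1$. Wang, Lee and He [WLH97] note that order $n-1$ is necessary when all poles are real and unstable.

With the controller poles fixed, the problem is to find a Hurwitz polynomial subject to $n$ affine constraints. The case of one constraint is solved in [BGMO12]. A related problem for delayed state feedback and real plant poles is treated in [BBIN22].

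For plants without zeros whose poles lie in a given disc, we find the worst-case length up to absolute constants at every bandwidth. We also find its exact leading term as $n\to\infty$ at a fixed bandwidth. To our knowledge, neither result was known. We then extend both to chains with unequal bandwidths.

The constructions use two classical ideas. One is to write a zero-free function as an exponential and interpolate the exponent, which is standard in strong stabilization [Vid85]. The other is the use of polynomials of small norm with a prescribed zero on the unit circle, and of their powers, which goes back to Halász [Hal83]; see also [LSV79, Tot12].

## 2. Preliminaries

A *chain of length $m$* with bandwidths $\sigma_1,\dots,\sigma_m>0$, driven by a signal $y$, is the system

$$
\dot{\hat x}_1=-\sigma_1(\hat x_1-y),\qquad 
\dot{\hat x}_j=-\sigma_j(\hat x_j-\dot{\hat x}_{j-1}),\quad j=2,\dots,m. \tag{2.1}
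$$

The chain of [MFT22] has $m=n$ and all $\sigma_j=\sigma$. The transfer function from $y$ to $\hat x_j$ is $s^{j-1}\prod_{k\le j}\sigma_k/(s+\sigma_k)$. Hence the feedback $u=K\hat x$ has transfer function $-N/D$, where

$$
D(s)=\prod_{j=1}^m(s+\sigma_j),\qquad 
N(s)=-\sum_{j=1}^mK_j\,s^{j-1}\prod_{k\le j}\sigma_k\prod_{k>j}(s+\sigma_k).
$$

The polynomial multiplying $K_j$ vanishes at $0$ to order exactly $j-1$. Therefore $N$ ranges over all real polynomials of degree less than $m$.

A polynomial is *Hurwitz* if all its roots have negative real part. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 3. Problem Statement

Let $n\ge2$. We consider a plant in controller form whose first state is measured:

$$
p(d/dt)\,y=u. \tag{3.1}
$$

Here $p$ belongs to the set $\mathcal P_n$ of real monic polynomials of degree $n$ with all roots in $|s|\le1$. A known nonzero input gain can be absorbed into $K$. If the roots lie in $|s|\le\rho$, rescaling time replaces $\sigma$ by $\sigma/\rho$ in everything below.

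The loop formed by (2.1), (3.1) and $u=K\hat x$ has characteristic polynomial

$$
P=pD+N,\qquad \deg N<m. \tag{3.2}
$$

We say that the chain *stabilizes* $p$ if $P$ is Hurwitz for some $K$. The gains may depend on $p$ and are otherwise unrestricted.

Our goal is to determine $M(n,\sigma)$, the least $m$ such that the chain of length $m$ with all bandwidths equal to $\sigma$ stabilizes every $p\in\mathcal P_n$.

## 4. Output Feedback at a Prescribed Bandwidth

The proofs of all theorems are in the appendix.

**Theorem 4.1.** *For all $n\ge2$ and $\sigma>0$,*

$$
M(n,\sigma)\asymp
\begin{cases}
\dfrac{n^2}{\sigma\log\left(2+\frac{n}{1+\sigma^2}\right)}, & 0<\sigma\le\sqrt n,\\[3mm]
(n^5/\sigma)^{1/3}, & \sqrt n<\sigma\le n^2,\\[1mm]
n, & \sigma>n^2.
\end{cases}
$$

*Moreover, $M(n,\sigma)\ge n$, with equality when $\sigma\ge Cn^2$.*

When the bandwidth does not grow with the order, the constant can be identified.

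**Theorem 4.2.** *For every fixed $\sigma>0$,*

$$
M(n,\sigma)=(1+o(1))\,\frac{n^2}{2\sigma\log n}\qquad\text{as } n\to\infty.
$$

In both theorems the lower bound already holds for the single plant $p(s)=(s-1)^n$.

*Remark 4.3.* The following informal picture guides the proofs. The loop gain has relative degree greater than $n$, and with $m$ poles at $-\sigma$ this acts like a delay of about $T=n^2/(2m\sigma)$. Until time $T$, the trace of the closed-loop transition matrix nearly equals its open-loop value $ne^t+me^{-\sigma t}$. For a stable system, this trace is a positive definite function when extended evenly in $t$. The filter modes must therefore outweigh the unstable modes on $[0,T]$. At fixed $\sigma$ they can do so until $T\approx\log n$.

## 5. An Extension to Unequal Bandwidths

Suppose now that $\sigma$ is only an upper limit. Let $M^*(n,\sigma)$ be the least $m$ such that every $p\in\mathcal P_n$ is stabilized by some chain of length $m$ with bandwidths in $(0,\sigma]$.

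**Theorem 5.1.** *For all $n\ge2$ and $\sigma>0$,*

$$
M^*(n,\sigma)\asymp n+\frac{n^2}{\sigma\log\left(2+\frac n{1+\sigma}\right)}.
$$

*This order is achieved with at most two distinct bandwidths, which do not depend on $p$. For fixed $\sigma$ and $n\to\infty$, we have $M^*(n,\sigma)=(1+o(1))\,n^2/(2\sigma\log n)$.*

Thus separate tuning gains nothing to leading order at a fixed bandwidth. For chains of length $O(n)$, in contrast, making some stages slow lowers the bandwidth required of the others from order $n^2$ to order $n$.

## 6. Examples

### 6.1. A second-order plant

Let $p=(s-1)^2$ and let all bandwidths equal $\sigma$. The two coefficients of (3.2) after the leading one do not depend on $K$. They are

$$
m\sigma-2\qquad\text{and}\qquad \tbinom m2\sigma^2-2m\sigma+1,
$$

and both must be positive. With $m=2$ this forces $\sigma>2+\sqrt3$. With $\sigma=1$ it forces $m\ge5$. Five stages do suffice at $\sigma=1$, because the Hurwitz polynomial

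$$
\left(s+\tfrac1{20}\right)^5\left(s^2+\tfrac{11}4s+\tfrac{23}{80}\right)=s^7+3s^6+s^5+\cdots
$$

differs from $(s-1)^2(s+1)^5$ by a polynomial of degree at most four.

### 6.2. Plants of high order

Theorems 4.1 and 5.1 give the following orders of growth.

| $\sigma$ | $1$ | $\sqrt n$ | $n$ | $n^2$ |
|---|---|---|---|---|
| $M(n,\sigma)$ | $n^2/\log n$ | $n^{3/2}$ | $n^{4/3}$ | $n$ |
| $M^*(n,\sigma)$ | $n^2/\log n$ | $n^{3/2}/\log n$ | $n$ | $n$ |

## 7. Conclusion

For known linear plants without zeros, the length of a dirty-derivative chain can be traded for its bandwidth, and we have determined the worst-case rate of exchange. The lower bounds hold for all gains. The upper bounds concern nominal stability only: the gains may be very large, and we make no claim about noise or robustness. The corresponding counts for bounded gains, and for plants with zeros, are not addressed here.

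## 8. Appendix

### 8.1. Proof of Theorem 4.1: lower bounds

Let $p=(s-1)^n$, allow any bandwidths $\sigma_j\in(0,\sigma]$, and suppose that (3.2) is Hurwitz with roots $r_1,\dots,r_{n+m}$.

By the Gauss–Lucas theorem, $P^{(m)}=(pD)^{(m)}$ is Hurwitz; an analogous test is used in [BBIN22]. This derivative vanishes at $1$ if $m<n$. Hence $m\ge n$.

Define

$$
R=\max\Big\{\sigma,\frac1n\sum_j\sigma_j\Big\}\le\frac{m\sigma}n,
\qquad
\mathcal E(t)=\sum_je^{r_jt}-ne^t-\sum_je^{-\sigma_jt}=\sum_{k\ge0}\delta_k\frac{t^k}{k!},
$$

and

$$
g(w)=\prod_j(1-r_jw),\qquad g_0(w)=(1-w)^n\prod_j(1+\sigma_jw).
$$

By (3.2), $g-g_0$ vanishes at $0$ to order at least $n+1$. Newton's identities give $\delta_0=\dots=\delta_n=0$.

**Lemma 8.1.** *We have $R>1$, $\max_j|r_j|<15R$, and $|\delta_k|\le n(15R)^k$ for all $k$. Consequently, $|\mathcal E(t)|\le ne^{-n}$ for $0\le t\le n/(120R)$.*

*Proof.* Put $r=\max_j|r_j|$. From $\delta_1=0$ we get

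$$0<\sum|\operatorname{Re}r_j|=\sum\sigma_j-n\le nR,$$

and in particular $R>1$. From $\delta_2=0$ we get $\sum\operatorname{Re}(r_j^2)>0$, so

$$
\sum|r_j|^2\le2\sum(\operatorname{Re}r_j)^2\le2nRr .
$$

The inequality $|1-\xi|\le\exp(-\operatorname{Re}\xi+|\xi|^2/2)$ now yields

$$
|g(w)|\le\exp\big(nR|w|+nRr|w|^2\big). \tag{8.1}
$$

Also $|g_0(w)|\le e^{2nR|w|}$. Thus $|g-g_0|\le2e^{11nR/r}$ on the circle $|w|=e/r$.

Assume $r\ge2R$, and let $w$ be a zero of $g$ of modulus $1/r$. We use $|1-\xi|\ge e^{-2|\xi|}$ for $|\xi|\le1/2$, and then Schwarz's lemma, to get

$$
e^{-4nR/r}\le|g_0(w)|=|g(w)-g_0(w)|\le2e^{-n-1}e^{11nR/r}.
$$

This gives $r<15R$.

For $k\ge2$ it follows that $|\delta_k|\le(30nR^2+n+nR^2)(15R)^{k-2}\le n(15R)^k$. Finally, if $15Rt\le n/8$, then $|\mathcal E(t)|\le n\sum_{k>n}(e/8)^k\le ne^{-n}$. ∎

**Lemma 8.2.** *For every $T>0$,*

$$
n\sum_{k\ge3}\frac{T^k}{k!}\le\sum_{j=1}^m\min\Big\{\frac{2T}{\sigma_j},\frac{\sigma_jT^3}6\Big\}+T^2\max_{[0,T]}|\mathcal E|. \tag{8.2}
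$$

*Proof.* Let $\varphi(t)=\operatorname{sign}t$ for $|t|\le T/2$ and $\varphi(t)=0$ otherwise. Set

$$I[f]=\iint\varphi(t)\varphi(t')f(|t-t'|)\,dt\,dt'.$$

The Fourier transform of $\sum e^{r_j|t|}$ is $2\sum\operatorname{Re}\,(i\omega-r_j)^{-1}>0$. Hence $I[\sum e^{r_jt}]\ge0$.

The Fourier transform of $e^{-\sigma_j|t|}$ is at most $\min\{2/\sigma_j,\,2\sigma_j/\omega^2\}$. The squared $L^2$ norms of $\varphi$ and of its compactly supported primitive are $T$ and $T^3/12$. By Plancherel's theorem,

$$I[e^{-\sigma_jt}]\le\min\{2T/\sigma_j,\ \sigma_jT^3/6\}.$$

The autocorrelation of $\varphi$ equals $T-3t$ on $[0,T/2]$ and $t-T$ on $[T/2,T]$. Therefore

$$
I[e^t]=-2\big(e^T-4e^{T/2}+T+3\big)\le-\sum_{k\ge3}\frac{T^k}{k!}.
$$

Since $|I[\mathcal E]|\le T^2\max_{[0,T]}|\mathcal E|$, the claim follows. ∎

We have $\sum_{k\ge3}T^k/k!\ge T^3e^{T/4}/6$, because $\binom{k+3}3\le4^k$. The two lemmas thus imply

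$$
ne^{T/4}\le\sum_{j=1}^m\min\Big\{\frac{24}{\sigma_jT^2},\,2\sigma_j\Big\}
\qquad\text{whenever}\quad 12e^{-n}\le T\le\frac n{120R}. \tag{8.3}
$$

Now let all $\sigma_j=\sigma$, and take $T=n^2/(120m\sigma)\le n/(120R)$. Either $T<12e^{-n}$, or (8.3) gives

$$
T^3e^{T/4}\le n/\sigma^2\qquad\text{and}\qquad Te^{T/4}\le n .
$$

In both cases $T\le C\log(2+n/(1+\sigma^2))$. If $\sigma\le n^2$, then in both cases we also have $T\le12(n/\sigma^2)^{1/3}$. Substituting into $m=n^2/(120\sigma T)$, and recalling that $m\ge n$, proves the lower bounds. ∎

### 8.2. Proof of Theorem 4.1: upper bounds

For $0<a\le\sigma/4$, put $b=\min\{a,1\}$ and $d=\max\{a,1\}$, so that $a=bd$. Define

$$
\mathbb H=\{\operatorname{Re}s\ge-2a\},\qquad 
\mathcal B=\{-b\le\operatorname{Re}s\le1,\ |\operatorname{Im}s|\le1\}.
$$

An *$(l,G)$-filter* is a real rational function $\Delta$ whose only pole is $-\sigma$, of order at most $l$, such that

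$$
\Delta(s)=O(s^{-n})\ \text{ at }\infty,\qquad|\Delta|\le1\ \text{ on }\mathbb H,\qquad|\Delta|\ge1/G\ \text{ on }\mathcal B .
$$

The next lemma turns any such filter into a stabilizing controller.

**Lemma 8.3.** *Let $\Delta$ be an $(l,G)$-filter, let $\nu\ge4a$, and let $k$ be an integer. Suppose that either*

$$
\text{(a)}\quad k=0\ \text{ and }\ a\ge5000\,nG,\qquad\text{or}\qquad
\text{(b)}\quad k\ge10^4\,\frac{nG(d+\nu)^2}{a^2b\,\nu}.
$$

*Then the chain with $D=(s+\sigma)^l(s+\nu)^k$ stabilizes every $p\in\mathcal P_n$. More precisely, $N$ can be chosen so that, for $\operatorname{Re}s\ge0$,*

$$
\tfrac12b^ne^{-54nG/a}\le|p+N/D|\le2e^{54nG/a}(|s|+2)^n. \tag{8.4}
$$

*Proof.* Write $\langle y\rangle=1+|y|/d$, and define

$$
\gamma(y)=\frac{5000\,nG}a\langle y\rangle^{-4},\qquad
\beta(y)=\frac{ka\nu}{(d+\nu)^2}\langle y\rangle^{-2}.
$$

*Step 1: an irrational return difference.* For each root $\lambda$ of $p$ with $\operatorname{Re}\lambda>-b$, counted with multiplicity, let $\mu=-b+i\operatorname{Im}\lambda$. Let $q$ be obtained from $p$ by replacing each such $\lambda$ by $\mu$. All roots of $q$ have real part at most $-b$.

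Let $S$ be the sum of the oriented segments from $\mu$ to $\lambda$. It lies in $\mathcal B$ and has total length at most $2n$. With $W(s)=\Delta(s)(s+4d)^{-3}$, set

$$
\Lambda(s)=\int_S\frac{W(s)/W(\zeta)-1}{s-\zeta}\,d\zeta,\qquad E=\frac qp\,e^{\Lambda}.
$$

The function $\Lambda$ is analytic on a neighborhood of $\mathbb H$. Off $S$ we have $q/p=\exp\int_S d\zeta/(s-\zeta)$, and therefore

$$
E=e^{\Delta\Psi},\qquad\Psi(s)=\frac1{(s+4d)^3}\int_S\frac{d\zeta}{W(\zeta)(s-\zeta)}. \tag{8.5}
$$

*Step 2: estimates.* For $s=x+iy\in\mathbb H$ and $\zeta\in\mathcal B$,

$$
|W(\zeta)|^{-1}\le G(6d)^3,\qquad|s+4d|\ge\max\{2d,|y|\}\ge\tfrac23d\langle y\rangle .
$$

If $x=-2a$, or if $|y|\ge2d$, then $|s-\zeta|\ge a\langle y\rangle/3$. Since $2\cdot9^3\cdot3<5000$, in these cases

$$
|\Psi(s)|\le\gamma(y). \tag{8.6}
$$

Next, $|W|\le27G|W(\zeta)|$ on $\mathbb H$. Cauchy's estimate gives $|W'|\le27G|W(\zeta)|/a$ on $\operatorname{Re}s\ge-a$, so

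$$
|\Lambda(s)|\le54nG/a\qquad(\operatorname{Re}s\ge0). \tag{8.7}
$$

On the imaginary axis, $|p/q|\le b^{-n}\le e^{n/a}$, and hence $|1/E|\le e^{55nG/a}$. We use this bound for $|y|\le2d$, noting that $55\cdot3^4<5000$, and we use (8.5) and (8.6) for $|y|\ge2d$. The result is

$$
|1/E(iy)|\le e^{\gamma(y)}\qquad(y\in\mathbb R). \tag{8.8}
$$

*Step 3: a rational approximation.* Let

$$
z(s)=\frac{s+2a-\nu}{s+\nu},\qquad F=\frac{E-1}{\Delta z^k}.
$$

We have $|z(iy)|^2=1-4a(\nu-a)/(\nu^2+y^2)$ and $\nu^2+y^2\le(d+\nu)^2\langle y\rangle^2$. Thus

$$
|z(iy)|^k=|z(-2a+iy)|^{-k}\le e^{-\beta(y)}. \tag{8.9}
$$

The function $p(s)(s+2a-\nu)^kF(s)$ is analytic on $\mathbb H$. Off $S$ this follows from (8.5), and near $S$ it holds because $\Delta\ne0$ there. Also $F=O(s^{-4})$ at infinity, and $F$ has no poles on $\partial\mathbb H$.

Let $F_0$ be the sum of the principal parts of $F$ in $\mathbb H$, and put $L=\Delta z^kF_0$. Since $p(s)(s+2a-\nu)^kF_0$ is a polynomial, so is $N=pDL$. It is real by conjugation symmetry. Since $L=O(s^{-n-1})$, we have $\deg N<l+k$, so $N$ is admissible in (3.2). Finally,

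$$
p+N/D=p(1+L)=qe^\Lambda(1-\varepsilon),\qquad
\varepsilon=\frac{\Delta z^k(F-F_0)}E. \tag{8.10}
$$

*Step 4: the error.* To the right of $\partial\mathbb H$, the function $F-F_0$ is the Cauchy integral of $F$ over $\partial\mathbb H$. By (8.5), (8.6) and (8.9),

$$|F(-2a+it)|\le\gamma(t)e^{\gamma(t)-\beta(t)}.$$

Together with (8.8) and (8.9), this gives

$$
|\varepsilon(iy)|\le\frac{e^{\gamma(y)-\beta(y)}}{4\pi a}\int_{\mathbb R}\gamma(t)e^{\gamma(t)-\beta(t)}\,dt .
$$

In case (a), $d=a$ and $\gamma(t)\le\langle t\rangle^{-4}$. The right side is then at most $e^2/(6\pi)<1/2$.

In case (b), $2\gamma(t)/\beta(t)\le b\langle t\rangle^{-2}\le1$. The integrand is at most $\gamma e^{-\beta/2}\le2\gamma/\beta$, whose integral is at most $2bd=2a$. The right side is then at most $1/(2\pi)$.

The function $\varepsilon$ is analytic on $\operatorname{Re}s\ge0$ and vanishes at infinity, so $|\varepsilon|\le1/2$ there. On the same half-plane, $b^n\le|q|\le(|s|+2)^n$. Now (8.7) and (8.10) give (8.4), and in particular $P=D\,(p+N/D)$ is Hurwitz. ∎

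We next construct filters as powers of a function of Halász type.

**Lemma 8.4.** *For every integer $J\ge1$ there is an $(l,G)$-filter with $l=2Jn$ and $G=\exp(16nd/(J\sigma))$. For $J=1$ one can take $l=n$.*

*Proof.* Put $\sigma'=\sigma-2a\ge\sigma/2$ and $\varrho=J\sigma'$. We construct a real rational function $h$ that vanishes at infinity, has its only pole at $-\sigma'$, of order at most $2J$, and satisfies

$$
e^{-2|s|/\varrho}\le|h(s)|\le1\qquad(\operatorname{Re}s\ge0).
$$

Then $\Delta(s)=h(s+2a)^n$ is the required filter, because $|s+2a|\le4d$ on $\mathcal B$.

For $J=1$ take $h=\sigma'/(s+\sigma')$, which has a simple pole. For $J\ge2$ take

$$
\chi(s)=\frac{s^2}{4\varrho^2}\left(1-\Big(\frac{s-\sigma'}{s+\sigma'}\Big)^J\right)^2,\qquad
h(s)=\frac{\varrho}{s+\varrho}\left(1-\frac{\chi(s)}{\chi(-\varrho)}\right).
$$

The singularity at $-\varrho$ is removable. Since $\big(\frac{J+1}{J-1}\big)^J\ge e^2$, we have $\chi(-\varrho)\ge(e^2-1)^2/4>10$.

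Let $\operatorname{Re}s\ge0$ and $x=|s|/\varrho$. The bound $|1-\xi^J|\le\min\{2,J|1-\xi|\}$ for $|\xi|\le1$ gives $|\chi(s)|\le\min\{x^2,1\}$. Therefore $h$ vanishes at infinity and

$$
e^{-2x}\le\frac{1-\min\{x^2,1\}/10}{1+x}\le|h(s)|\le\frac{1+\min\{x^2,1\}/10}{\sqrt{1+x^2}}\le1. \qquad∎
$$

We now combine the lemmas. Whenever (b) is used, $k$ is the least integer that satisfies it.

**1. The range $\sigma\ge Cn^2$.** Take $J=1$ and $a=d=\sigma/(4n)$. Then $G=e^4$, and (a) holds if $C$ is large. Hence $M(n,\sigma)=n$.

**2. The range $\sigma\ge\sqrt n$.** Let $x=(\sigma^2/n)^{1/3}\in[1,\sigma]$. Take $a=x/4$, $\nu=\sigma$ and $J=\lceil nx/\sigma\rceil$. Then $b\ge1/4$, $d\le x$ and $G\le e^{16}$. By (b),

$$
M(n,\sigma)\le l+k\le C\Big(n+\frac{n^2x}\sigma+\frac{n\sigma}{x^2}\Big)\le C\big(n+(n^5/\sigma)^{1/3}\big).
$$

**3. The range $1\le\sigma\le\sqrt n$.** More generally, let $1\le\nu\le\sigma$ with $\sigma\nu\le n$, and put $\tau=\log(2+n/(\sigma\nu))$. Take $a=1/4$ and $J=\lceil32n/(\sigma\tau)\rceil$. Then

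$$G\le e^{\tau/2},\qquad l\le2n+\frac{64n^2}{\sigma\tau},\qquad k\le Cn\nu e^{\tau/2}.$$

Since $n\le n\nu\le3n^2e^{-\tau}/\sigma$, we obtain

$$
l+k\le\frac{Cn^2}{\sigma\log(2+n/(\sigma\nu))}. \tag{8.11}
$$

The choice $\nu=\sigma$ gives the desired bound.

**4. The range $\sigma<1$.** Apply case 3 with both bandwidths equal to $1$. It gives $H=N/(s+1)^{m_0}$ with $nG\le m_0\le Cn^2/\log(2+n)$. By (8.4), $|p+H|\ge e^{-Cm_0}$ on $\operatorname{Re}s\ge0$, and $|H|\le e^{Cm_0}|s-1|^n$ on the imaginary axis.

Apply the maximum principle to $H(s)(s+1)^{m_0}(s-1)^{-m_0-n}$ in the left half-plane. It shows that $|H|\le e^{Cm_0}$ on the circle $|s+1|=1/2$.

Let $z=(s-\sigma)/(s+\sigma)$, let $H_0$ be the principal part of $Hz^{-m}$ at $-1$, and put

$$
\widetilde H=H-z^mH_0=z^m(Hz^{-m}-H_0).
$$

This function is real and strictly proper. Its only pole is $-\sigma$, of order at most $m$. On the circle, $|z|^{-2}\le1-8\sigma/25$. Cauchy's formula for $H_0$ therefore gives

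$$
|\widetilde H-H|\le e^{Cm_0-4m\sigma/25}\qquad(\operatorname{Re}s\ge0).
$$

If $m\ge Cm_0/\sigma$ with $C$ large, this is smaller than $|p+H|$. Then $p+\widetilde H$ has no zeros in $\operatorname{Re}s\ge0$, and the chain of length $m$ stabilizes $p$. This completes the proof of Theorem 4.1. ∎

### 8.3. Proof of Theorem 4.2: lower bound

Fix $\sigma$. For each $n$, take any chain with bandwidths in $(0,\sigma]$ that stabilizes $(s-1)^n$, and use the notation of Section 8.1. We prove that

$$
\sum_j\sigma_j\ge(1-o(1))\frac{n^2}{2\log n}, \tag{8.12}
$$

which implies the claim because $\sum\sigma_j\le m\sigma$. The task is to extend the interval in Lemma 8.1 to length almost $n/(2R)$.

If $R$ were bounded along a subsequence, (8.3) with $T=n/(120R)$ would give $e^{n/(480R)}\le2R$, a contradiction. So $R\to\infty$, and $nR=\sum\sigma_j$ for large $n$. It follows that

$$
\tfrac1n\log|g_0(w/R)|\to\operatorname{Re}w\quad\text{locally uniformly in }\mathbb C. \tag{8.13}
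$$

*Step 1: growth of $g$.* By Lemma 8.1, the functions $u_n(w)=\frac1n\log|g(w/R)|$ are harmonic on the connected set

$$U=\{\operatorname{Re}w>0\}\cup\{|w|<1/15\}.$$

They satisfy $u_n(0)=0$, and (8.1) gives $u_n\le|w|+15|w|^2$. By Harnack's inequality they form a normal family on $U$. For $|w|<1/30$,

$$
\Big|u_n(w)-\tfrac1n\log|g_0(w/R)|\Big|\le\frac1n\sum_{k>n}\frac{|\delta_k||w|^k}{kR^k}\le2^{-n}.
$$

Every subsequential limit thus equals $\operatorname{Re}w$ near $0$, and hence on $U$.

The zeros of $g$ lie in the left half-plane, so $u_n(x+iy)\le u_n(|x|+\epsilon+iy)$ for every $\epsilon>0$. Consequently $u_n\le|\operatorname{Re}w|+o(1)$ locally uniformly in $\mathbb C$. By (8.13), the same bound holds for

$$v_n(w)=\tfrac1n\log|(g-g_0)(w/R)|.$$

*Step 2: use of the zero at the origin.* On $\Omega=\mathbb C\setminus\{iy:|y|\ge1\}$ define, with the principal square root,

$$
V(w)=\operatorname{Re}\sqrt{1+w^2}+\log\left|\frac w{1+\sqrt{1+w^2}}\right|.
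$$

The function $V-\log|w|$ is harmonic on $\Omega$, and $V$ tends to $0$ on the two slits. Moreover $V\ge|\operatorname{Re}w|-2/|w|$.

Since $g-g_0$ has a zero of order greater than $n$ at $0$, the function $v_n-V$ is subharmonic on $\Omega$. For fixed $X$, it is at most $2/X+o(1)$ on the boundary of $\Omega\cap\{|w|<X\}$, and hence inside. As $X$ is arbitrary,

$$
v_n\le V+o(1)\quad\text{uniformly on bounded subsets of }\Omega. \tag{8.14}
$$

*Step 3: the loop gain on a vertical line.* Fix $\epsilon\in(0,1/2)$. Define $\alpha_0>0$ by $\cosh^2\alpha_0=1/(1-\epsilon)$, and let $\eta=\alpha_0-\tanh\alpha_0$.

For $\operatorname{Re}\xi=\eta$, write $\xi=\sinh(\alpha+i\phi)$ with $\alpha>0$ and $|\phi|<\pi/2$. Then $\sinh\alpha\cos\phi=\eta$, and

$$
\operatorname{Re}\frac1\xi-V\Big(\frac1\xi\Big)=\alpha-\frac{\sinh\alpha}{\cosh\alpha+\cos\phi}
\ge\alpha-\tanh\alpha+\frac\eta{2\cosh^2\alpha}.
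$$

The right side is at least $(1-\epsilon)\eta/2$, both for $\alpha\le\alpha_0$ and for $\alpha\ge\alpha_0$. It is also at least $\alpha-1\ge\log|\xi|-1$.

The loop gain is $L(s)=N/(pD)=(g-g_0)(1/s)/g_0(1/s)$. Combine (8.13) and (8.14) with these two bounds, weighted by $n-2$ and $2$. Uniformly on $\operatorname{Re}\xi=\eta$, we get

$$
|L(R\xi)|\le|\xi|^{-2}\exp\big(-(1-\epsilon)n\eta/2+o(n)\big).
$$

*Step 4: return to the time domain.* For $\operatorname{Re}s>1$, Frullani's integral gives

$$
\log(1+L(s))=-\int_0^\infty e^{-st}\,\frac{\mathcal E(t)}t\,dt,
$$

where the logarithm vanishes at infinity. For large $n$, the line $\operatorname{Re}s=\eta R$ lies in this half-plane, and $|\log(1+L)|\le2|L|$ on it. Laplace inversion along this line yields

$$
|\mathcal E(t)|\le tR\exp\big(\eta Rt-(1-\epsilon)n\eta/2+o(n)\big).
$$

Hence $\max_{[0,T]}|\mathcal E|\to0$ for $T=(1-2\epsilon)n/(2R)$.

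For this $T$ we have $\sum\sigma_j=(1-2\epsilon)n^2/(2T)$. So (8.2) gives $\sum_{k\ge3}T^k/k!\le nT^2$ for large $n$, which forces $T\le(1+o(1))\log n$. Since $\epsilon$ is arbitrary, (8.12) follows. ∎

### 8.4. Proof of Theorem 4.2: upper bound

We need a more efficient filter than that of Lemma 8.4. The hypergeometric factor in the next proof is the classical reversed orthogonal polynomial for the weight $|1-z|^{2j}$ on the unit circle; we derive the properties we use. Let $\|h\|$ denote the Euclidean norm of the coefficients of $h$.

**Lemma 8.5.** *Fix $t>0$ and let $J=\lceil j^2/t\rceil$. For large $j$ there is a real polynomial $h_j$ of degree at most $J$, divisible by $(1-z)^j$, such that, as $j\to\infty$,*

$$
\frac{h_j(z)}{\|h_j\|}\to\exp\Big(-\frac t2\,\frac{1+z}{1-z}\Big)\quad\text{locally uniformly in }|z|<1 .
$$

*Proof.* Let $h_j=(1-z)^j\,{}_2F_1(j,j-J;-J;z)$, where the series is terminated at degree $J-j$. Pfaff's identity [AAR99, §2.2] states that

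$$(1-z)^A\,{}_2F_1(A,B;\Gamma;z)={}_2F_1\big(A,\Gamma-B;\Gamma;\tfrac z{z-1}\big).$$

The Taylor coefficients of both sides up to degree $J$ are regular at $\Gamma=-J$. Hence, with $(x)_k$ the rising factorial,

$$
h_j(z)\equiv\sum_{k=0}^jc_k\Big(\frac z{z-1}\Big)^k\pmod{z^{J+1}},\qquad c_k=\frac{(j)_k(-j)_k}{(-J)_k\,k!}.
$$

For $1\le v\le J$, the coefficient of $z^v$ in $h_j$ is therefore

$$Q(v)=\sum_{k=1}^j(-1)^kc_k\binom{v-1}{k-1}.$$

This is a polynomial in $v$ of degree less than $j$. Since $(1-z)^j$ divides $h_j$, the coefficient sequence of $h_j$ is orthogonal to $(Q(0),\dots,Q(J))$. That is, $Q(0)+\sum_{v=1}^JQ(v)^2=0$.

The Chu–Vandermonde identity ${}_2F_1(-j,A;\Gamma;1)=(\Gamma-A)_j/(\Gamma)_j$ now gives

$$
\|h_j\|^2=1-Q(0)=\sum_{k=0}^jc_k=\prod_{v=0}^{j-1}\Big(1+\frac j{J-v}\Big)\to e^t .
$$

For fixed $k$ we have $c_k\to t^k/k!$. So $h_j\to\exp(tz/(z-1))$ coefficientwise. The norms are bounded, so the convergence is locally uniform in the disc. ∎

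Fix $\sigma>0$ and $\epsilon\in(0,1)$. Choose $0<a\le\min\{1,\sigma/4\}$ so small that $(1+3a)/(\sigma-3a)<(1+\epsilon)/\sigma$. Define

$$
z(s)=\frac{s+6a-\sigma}{s+\sigma},\qquad 
f_j(s)=\frac{2\sqrt{a(\sigma-3a)}}{s+\sigma}\,\frac{h_j(z(s))}{\|h_j\|}.
$$

The only pole of $f_j$ is $-\sigma$, of order at most $J+1$, and $f_j=O(s^{-j})$ at infinity. On $\mathbb H$ we have $1-|z|^2\ge4a(\sigma-3a)/|s+\sigma|^2$. The Cauchy–Schwarz inequality gives $|h_j(z)|\le\|h_j\|(1-|z|^2)^{-1/2}$, so $|f_j|\le1$ on $\mathbb H$.

By Lemma 8.5, uniformly on $\mathcal B$,

$$
f_j(s)\to\frac{2\sqrt{a(\sigma-3a)}}{s+\sigma}\exp\Big(-\frac t2\,\frac{s+3a}{\sigma-3a}\Big).
$$

We can therefore fix $t$ so large that $|f_j|\ge e^{-(1+\epsilon)t/(2\sigma)}$ on $\mathcal B$ for all large $j$.

For large $n$, let $r=\lfloor2\sigma(1-\epsilon)t^{-1}\log n\rfloor$ and $j=\lceil n/r\rceil$. Then $\Delta=f_j^{\,r}$ is an $(l,G)$-filter with

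$$
l=r(J+1)=(1+o(1))\frac{n^2}{2(1-\epsilon)\sigma\log n},\qquad G=n^{1-\epsilon^2}.
$$

Lemma 8.3(b) with $\nu=\sigma$ requires only $k=O(n^{2-\epsilon^2})=o(l)$ further stages, where the implied constant depends on $\sigma$ and $\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem 4.2. ∎

### 8.5. Proof of Theorem 5.1

Section 8.1 applies to unequal bandwidths, so $m\ge n$ and (8.3) holds. Each minimum in (8.3) is at most the geometric mean of its two entries, which is less than $7/T$. It is also at most $2\sigma$.

Take $T=n^2/(120m\sigma)$. Either $T<12e^{-n}$, or

$$
T^2e^{T/4}\le n/\sigma\qquad\text{and}\qquad Te^{T/4}\le n .
$$

In both cases $T\le C\log(2+n/(1+\sigma))$, which proves the lower bound.

For $\sigma\le1$, the upper bound follows from Theorem 4.1. For $1\le\sigma\le n$, it follows from (8.11) with $\nu=1$, which uses only the bandwidths $\sigma$ and $1$. For $\sigma>n$, use the chain with bandwidths $n$ and $1$, whose length is $O(n)$.

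Finally, the asymptotic formula follows from (8.12), Theorem 4.2 and $M^*\le M$. ∎
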